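# Local convexity of closed sets via second-order subdifferentials and normal chords

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a closed set in $\mathbb R^n$ is locally convex around a point if and only if, near that point, the limiting second-order subdifferential of its indicator function is positive semidefinite and no chord of the set is normal to it. No regularity of the boundary is assumed. The criterion extends to reflexive Banach spaces, with a uniform chord condition and with the second-order condition imposed on Fréchet normals to the closure of the normal cone graph. For closed semialgebraic sets, the chord condition can be replaced by the requirement that every component be a topological manifold with boundary. We also obtain an exact second-order formula for the reach of any nonempty closed set in $\mathbb R^n$.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 52A05, 14P10.

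*Key words and phrases.* Second-order subdifferential, local convexity, normal chord, semialgebraic set, reach.

## 1. Introduction

The limiting second-order subdifferential $\partial^2\delta_C$ of the indicator function of a closed set $C$ is the coderivative of its normal cone mapping [14, Def. 1.118]. It plays the role of a second fundamental form for sets without any smoothness. In $\mathbb R^n$ it is positive semidefinite whenever $C$ is convex, by a theorem of Poliquin and Rockafellar [16, Theorem 2.1].

Chieu, Yao and Yen [7] studied the converse. They showed that, for a set with a regular $C^2$ boundary, positive semidefiniteness of $\partial^2\delta_C$ implies local convexity, and that the two properties are equivalent in Hilbert spaces. They also treated local epigraphs of $C^1$ functions in Asplund spaces and of piecewise $C^2$ functions in $\mathbb R^n$, with the condition placed on the representing function.

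Other converse results rest on weak forms of convexity: hypomonotonicity in the work of Chieu, Lee, Mordukhovich and Nghia [6], and prox-regularity in that of Khanh, Mordukhovich and Phat [10]. Recently, Phat and Rockafellar [15] characterized local convexity of arbitrary closed sets in $\mathbb R^n$ through the variational modulus of convexity of $\delta_C$ and related second-order tests. A nonnegative modulus entails prox-regularity. Positive semidefiniteness of $\partial^2\delta_C$ does not, and by itself it does not imply local convexity (Examples 3.6 and 3.7).

Our aim is to determine what must be added to it. We give two answers, each necessary and sufficient.

The first concerns all closed sets. A *normal chord* of $C\subset\mathbb R^n$ is a pair of distinct points $x,y\in C$ with $y-x\in N(x;C)$. Theorem 3.4 shows that, under positive semidefiniteness, local convexity can fail only where arbitrarily short normal chords accumulate. A uniform version holds in reflexive spaces. In particular, if
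$$\langle v,y-x\rangle\le\kappa\|v\|\|y-x\|\qquad(x,y\in C,\ v\in N(x;C))\tag{1.1}$$
holds locally with some $\kappa<1$ in some equivalent norm, then the second-order condition forces it to hold locally with $\kappa=0$. Every set satisfies (1.1) with $\kappa=1$. Within reflexive spaces, the theorem covers all the classes of sets in [7]. Nonreflexive spaces are not considered here.

The second answer is topological. By Theorem 3.9, a closed semialgebraic set is locally convex if and only if $\partial^2\delta_C$ is positive semidefinite everywhere and the components of the set are topological manifolds with boundary. No representation as a graph or an epigraph is required.

The paper is organized as follows. Section 2 fixes the definitions. Section 3 contains the two characterizations and examples showing that their hypotheses cannot be omitted. Section 4 gives a quantitative result in $\mathbb R^n$: the reach of a closed set is determined by $\partial^2\delta_C$ and the lengths of its normal chords.

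## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space and $C\subset X$ is nonempty and closed. We write $B(x,r)$ for an open ball and $\partial C$ for the boundary of $C$. The space $\mathbb R^n$ is Euclidean unless another norm is specified. The set $C$ is *locally convex around* $\bar x\in C$ if $C\cap B(\bar x,r)$ is convex for some $r>0$. It is *locally convex* if this holds at each of its points.

The *Fréchet normal cone* $\widehat N(x;C)$ at $x\in C$ consists of all $v\in X^*$ such that $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in C$. The *limiting normal cone* $N(x;C)$ consists of the weak limits of sequences $v_k\in\widehat N(x_k;C)$ with $x_k\to x$. We denote the Fréchet subdifferential by $\widehat\partial$. For $v\in N(x;C)$ and $u\in X$, put
$$\partial^2\delta_C(x,v)(u)=\{z\in X^*:(z,-u)\in N((x,v);\operatorname{gph}N(\cdot;C))\}.$$
This mapping is *positive semidefinite* if $\langle z,u\rangle\ge0$ for all such pairs $(z,u)$.

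Let $G_C$ be the norm closure of $\operatorname{gph}N(\cdot;C)$ in $X\times X^*$.

**Definition 2.1.** The set $C$ satisfies *condition* (P) on an open set $W$ if
$$\langle z,u\rangle\ge0\quad\text{whenever }(x,v)\in G_C,\ x\in W,\ (z,-u)\in\widehat N((x,v);G_C).$$

In $\mathbb R^n$ the graph of $N(\cdot;C)$ is closed. Passing to limits then shows that (P) is equivalent to positive semidefiniteness of $\partial^2\delta_C(x,v)$ for all $x\in C\cap W$ and $v\in N(x;C)$. In infinite dimensions the latter property implies (P) whenever the graph is closed, as it is for convex sets and for sets with a $C^1$ boundary. In general the graph need not be closed [5], and (P) includes the points added by closure.

Condition (P) is local, and it is invariant under linear isomorphisms and equivalent renormings. Since $(x,tv)\in G_C$ for $(x,v)\in G_C$ and $t>0$, we always have
$$(z,-u)\in\widehat N((x,v);G_C)\ \Longrightarrow\ \langle v,u\rangle=0.\tag{2.1}$$

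We use Ekeland's variational principle together with the following case of the fuzzy sum rule [14, Theorem 2.33].

**Lemma 2.2.** *Let $S$ be a closed subset of a reflexive space $E$, let $g:E\to\mathbb R$ be locally Lipschitz, and let $\eta>0$. Suppose that $a\in S$ is a local minimizer of $g+\eta\|\cdot-a\|$ on $S$. Then there are $a'\in E$ and $a''\in S$, both within $\eta$ of $a$, such that $\widehat\partial g(a')+\widehat N(a'';S)$ contains an element of norm at most $2\eta$.*

Recall also that a subgradient $j$ of $\frac12\|\cdot\|^2$ at $w$ satisfies $\langle j,w\rangle=\|w\|^2=\|j\|^2$.

## 3. Convexity of Sets

### 3.1. Arbitrary closed sets

We begin with necessity. It is known in Hilbert spaces [6, 16], and the usual resolvent argument adapts to reflexive spaces.

**Proposition 3.1.** *If $C$ is convex, then* (P) *holds on $X$.*

*Proof.* The graph of $N(\cdot;C)$ is closed and monotone. Let $(z,-u)\in\widehat N((x,v);G_C)$. For $t>0$, let $x_t$ minimize
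$$x'\mapsto\tfrac12\|x'-x+tu\|^2-\langle v+tz,x'\rangle$$
over $C$. Put $w=x_t-x+tu$. There is a subgradient $j$ of $\frac12\|\cdot\|^2$ at $w$ such that $v_t:=v+tz-j\in N(x_t;C)$. Monotonicity gives
$$0\le\langle v_t-v,x_t-x\rangle=t\langle z,w\rangle+t\langle j,u\rangle-t^2\langle z,u\rangle-\|w\|^2.$$
Hence $\|w\|=O(t)$, so $(x_t,v_t)-(x,v)=O(t)$. The same inequality yields
$$\langle z,x_t-x\rangle-\langle v_t-v,u\rangle=\langle z,w\rangle+\langle j,u\rangle-2t\langle z,u\rangle\ge-t\langle z,u\rangle .$$
The left side is at most $o(t)$. Thus $\langle z,u\rangle\ge0$. $\square$

The following condition is the infinite-dimensional substitute for the absence of normal chords.

**Definition 3.2.** The set $C$ satisfies *condition* (N) on an open set $W$, for a given norm, if for every $y\in C\cap W$ and $\delta>0$ there is $\kappa\in[0,1)$ such that
$$\langle v,y-x\rangle\le\kappa\|v\|\|y-x\|\tag{3.1}$$
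for all $x\in C\cap W$ with $\|y-x\|\ge\delta$ and all $v\in N(x;C)$.

The main step toward sufficiency is a maximum principle on $G_C$. It is related in spirit to the two-point maximum principles of smooth geometry; see Andrews [2].

**Lemma 3.3.** *Let $y\in X$ and $R>0$, and let* (P) *hold on $B(y,R)$. Suppose that for every $\delta>0$ there is $\kappa\in[0,1)$ such that* (3.1) *holds whenever $x\in C$, $\delta\le\|y-x\|<R$ and $v\in N(x;C)$. Then*
$$\langle v,y-x\rangle\le0\quad\text{for all }x\in C\cap B(y,R),\ v\in N(x;C).$$

*Proof.* Suppose that $(x_0,v_0)$ violates the conclusion, and put $r_0=\|y-x_0\|\in(0,R)$. After multiplying $v_0$ by a small positive number, we have
$$2c:=\langle v_0,y-x_0\rangle-\tfrac12\|v_0\|^2>0.$$
Fix $r\in(r_0,R)$. Set $\varepsilon=c/r_0$, $K=R^2/(r-r_0)$, and
$$\theta(t)=\varepsilon t+K\max\{t-r_0,0\},\qquad \Phi(x,v)=\langle v,y-x\rangle-\tfrac12\|v\|^2-\theta(\|y-x\|).$$
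Then $\Phi(x_0,v_0)=c$ and $\Phi(x,v)\le\frac12\|y-x\|^2-\theta(\|y-x\|)$. So $\Phi$ is bounded above on the closed set $S=\{(x,v)\in G_C:\|y-x\|\le R\}$. At every point of $S$ where $\Phi\ge c$,
$$\sqrt{2c}\le\|y-x\|\le r,\qquad\|v\|\le2R.\tag{3.2}$$

For each $k$, Ekeland's principle gives $a_k\in S$ with $\Phi(a_k)\ge c$ that minimizes $-\Phi+k^{-1}\|\cdot-a_k\|$ on $S$. Since $r<R$, it is a local minimizer on $G_C$.

The function $-\Phi$ is the sum of a smooth function and continuous convex functions of $x$ and of $v$. By Lemma 2.2 there are points $(x_k,v_k)\in G_C$ and $(x_k',v_k')$ within $1/k$ of $a_k$, and normals $(z_k,-u_k)\in\widehat N((x_k,v_k);G_C)$, such that
$$\|z_k-\xi_k+v_k'\|\to0,\qquad\|u_k-w_k+d_k\|\to0.\tag{3.3}$$
Here $d_k=y-x_k'$, the functional $\xi_k$ is a subgradient of $\theta(\|\cdot\|)$ at $d_k$, and $w_k\in X$ is a subgradient of $\frac12\|\cdot\|^2$ at $v_k'$. For large $k$ we have $d_k\ne0$, and therefore
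$$\langle\xi_k,d_k\rangle=\|\xi_k\|\|d_k\|,\qquad\varepsilon\le\|\xi_k\|\le\varepsilon+K,\qquad\langle v_k',w_k\rangle=\|v_k'\|^2=\|w_k\|^2.$$

All these sequences are bounded. Pass to a subsequence along which $\|v_k\|\to\alpha$, $\|d_k\|\to\beta\in[\sqrt{2c},r]$ and $\|\xi_k\|\to\mu\ge\varepsilon$. By (2.1), $\langle v_k,u_k\rangle=0$. Together with (3.3), this gives $\langle v_k,y-x_k\rangle\to\alpha^2$.

Take the constant $\kappa$ corresponding to $\delta=\sqrt c$. By continuity, (3.1) holds at all points of $G_C$ with $\delta<\|y-x\|<R$. Hence $\alpha^2\le\kappa\alpha\beta$, and so $\alpha<\beta$. Using (2.1) and (3.3) once more, we obtain
$$\langle z_k,u_k\rangle=\langle\xi_k,w_k-d_k\rangle+o(1)\le\mu(\alpha-\beta)+o(1).$$
This is negative for large $k$, contrary to (P). $\square$

We can now state the main result.

**Theorem 3.4.** *Let $C$ be a closed subset of a reflexive Banach space $X$, and let $\bar x\in C$. The following are equivalent:*

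(i) *$C$ is locally convex around $\bar x$.*

(ii) *For some equivalent norm, conditions* (P) *and* (N) *hold on an open neighborhood of $\bar x$.*

*If $X=\mathbb R^n$, they are also equivalent to:*

(iii) *There is an open neighborhood $W$ of $\bar x$ such that $\partial^2\delta_C(x,v)$ is positive semidefinite for all $x\in C\cap W$ and $v\in N(x;C)$, and $y-x\notin N(x;C)$ for all distinct $x,y\in C\cap W$.*

*Proof.* Under (i), $C$ coincides near $\bar x$ with a closed convex set. Proposition 3.1 gives (P), and (3.1) holds with $\kappa=0$. This proves (ii), and also (iii) when $X=\mathbb R^n$.

Assume (iii), and take a ball $W'$ centered at $\bar x$ whose closure lies in $W$. Fix $y\in C\cap W'$ and $\delta>0$. The pairs $(x,v)\in G_C$ with $x\in\overline{W'}$, $\|y-x\|\ge\delta$ and $\|v\|=1$ form a compact set. On this set $\langle v,y-x\rangle/\|y-x\|<1$, because equality would give a normal chord. Thus (N) holds on $W'$, and (ii) follows.

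Assume (ii), and work in the given norm. Choose $\rho>0$ so that both conditions hold on $B(\bar x,3\rho)$. Lemma 3.3 with $R=2\rho$ shows that
$$\langle v,y-x\rangle\le0\quad\text{for all }x,y\in C\cap B(\bar x,\rho),\ v\in N(x;C).\tag{3.4}$$

Let $m$ be a convex combination of two points of $C\cap B(\bar x,\rho/3)$, and suppose that $m\notin C$. Apply Ekeland's principle to $\|\cdot-m\|$ on $C$, starting from $\bar x$, and then apply Lemma 2.2. We obtain $x_k\in C$, $v_k\in\widehat N(x_k;C)$, points $x_k'$, and subgradients $\xi_k$ of the norm at $x_k'-m$, with
$$\|x_k-m\|\le\|\bar x-m\|+o(1),\qquad\|x_k-x_k'\|\to0,\qquad\|v_k+\xi_k\|\to0.$$
For large $k$ we have $x_k\in B(\bar x,\rho)$ and
$$\langle v_k,m-x_k\rangle=\|m-x_k\|+o(1)\ge\operatorname{dist}(m,C)+o(1)>0.$$
On the other hand, a convex combination of two inequalities (3.4) gives $\langle v_k,m-x_k\rangle\le0$. This contradiction proves that $C\cap B(\bar x,\rho/3)$ is convex. $\square$

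For several large classes of sets, the chord condition does not have to be checked.

**Corollary 3.5.** *Let $X$ be reflexive, let $\bar x\in C$, and suppose that one of the following holds.*

(a) *Inequality* (1.1) *holds with a fixed $\kappa<1$ for $x,y$ near $\bar x$.*

(b) *$X=Y\times\mathbb R^m$, and $C$ coincides near $\bar x$ with $\{(s,t):t-g(s)\in Q\}$, where $g$ is locally Lipschitz and $Q$ is closed and convex.*

(c) *$X=Y\times\mathbb R$, and $C$ coincides near $\bar x=(\bar s,f(\bar s))$ with the epigraph of a real function $f$ that is continuous at $\bar s$.*

*Then $C$ is locally convex around $\bar x$ if and only if* (P) *holds on a neighborhood of $\bar x$.*

*Proof.* Only sufficiency needs proof, and case (a) is immediate from Theorem 3.4.

In case (b), let $\lambda>0$ be a local Lipschitz constant of $g$. Let $v=(p,q)$ be a Fréchet normal at a point $x=(s,t)$ near $\bar x$. Varying $t$ alone gives $q\in N(t-g(s);Q)$. Testing with the points $(s',t+g(s')-g(s))$ gives $\|p\|\le\lambda\|q\|$. Both relations pass to limiting normals, since $q$ lies in a finite-dimensional space. For nearby $y=(s',t')\in C$, it follows that
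$$\langle v,y-x\rangle\le\langle p,s'-s\rangle+\langle q,g(s')-g(s)\rangle\le2\lambda\|q\|\|s'-s\|.$$
Thus (a) holds with $\kappa=1/2$ for the norm $4\lambda\|s\|+\|t\|$.

In case (c), translate $\bar x$ to the origin and rescale the two factors separately. By continuity at $\bar s$, we can arrange that $|f|\le1$ on $B(0,10)$, and that $C$ coincides with $\operatorname{epi}f$ and satisfies (P) on $B(0,10)\times(-10,10)$. As $C$ is closed, $f$ is lower semicontinuous on $B(0,10)$.

Use the norm $\|s\|+|t|$, and let $y=(s_0,2)$ with $\|s_0\|<1$. If $v=(p,-\sigma)$ is a nonzero normal at $x=(s,t)\in B(y,5)$, then $t\le1$ and $\sigma\ge0$. Hence
$$\langle v,y-x\rangle\le\|p\|\|s_0-s\|\le\|v\|(\|y-x\|-1)\le\tfrac45\|v\|\|y-x\|.$$
Lemma 3.3 applies with $R=5$. For $\|s\|<1/2$ and $p\in\widehat\partial f(s)$, it gives $\langle p,s_0-s\rangle\le2-f(s)\le3$. Since $s_0$ is arbitrary, $\|p\|\le6$.

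A lower semicontinuous function on a reflexive space whose Fréchet subgradients are bounded near a point of its domain is Lipschitz near that point [14, Theorem 3.52]. So case (b) applies with $Q=[0,\infty)$. $\square$

In $\mathbb R^n$, case (a) is the $(\varepsilon,\delta)$-regularity of Bauschke, Luke, Phan and Wang [3] with $\varepsilon<1$. It includes the super-regular sets of [11], and hence all prox-regular sets. Case (b) includes Lipschitz graphs of any finite codimension, as well as the three kinds of boundary considered in [7].

The next two examples show that (P) alone is insufficient.

**Example 3.6.** Let $C=\{x\in\mathbb R^2:\psi(x)\le0\}$, where $\psi(x)=x_2^3-3x_1^2x_2$. This is a union of three sectors of angle $\pi/3$, and it is locally convex except at the origin. Its boundary consists of three lines $L_i$. Since $\nabla\psi$ is even, the outer unit normal $\nu_i$ is constant on $L_i\setminus\{0\}$. Also $\widehat N(0;C)=\{0\}$, so
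$$G_C=(C\times\{0\})\cup\bigcup_{i=1}^3(L_i\times\mathbb R_+\nu_i).$$
Let $(z,-u)\in\widehat N((0,v);G_C)$. If $v=0$, then $z\in\widehat N(0;C)=\{0\}$. If $v\ne0$, then $G_C$ coincides near $(0,v)$ with some $L_i\times L_i^\perp$, and $\langle z,u\rangle=0$. Thus (P) holds on $\mathbb R^2$.

**Example 3.7.** Let $C$ be the closed region bounded by the von Koch snowflake. It is homeomorphic to a disc. Each side $I$ of an approximating polygon carries a Koch arc, which lies in the outward isosceles triangle with base $I$ and base angles $\pi/6$. The apex belongs to $C$, and near the apex $C$ lies in this triangle. Every vector making an angle of at most $\pi/6$ with the outer normal of $I$ is therefore a Fréchet normal at the apex.

Every neighborhood of a boundary point contains such triangles in all six orientations. Hence
$$G_C=(\partial C\times\mathbb R^2)\cup(C\times\{0\}).$$
A Fréchet normal $(z,-u)$ to $G_C$ has $u=0$ over $\partial C$ and $z=0$ over $\operatorname{int}C$. So (P) holds on $\mathbb R^2$, although $C$ is not locally convex around any boundary point.

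### 3.2. Semialgebraic sets

The set in Example 3.6 is semialgebraic but is not a manifold. The set in Example 3.7 is a manifold with boundary but is not semialgebraic. We now show that no counterexample has both properties.

We use the following standard facts about semialgebraic sets [4, Chaps. 2 and 9].

- They have finite Whitney stratifications into connected smooth semialgebraic manifolds.
- A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- If a semialgebraic map on $A$ has infinite fibers over a semialgebraic set $Z\neq\emptyset$, then $\dim Z\le\dim A-1$.
- A semialgebraic curve has finitely many half-branches at each point. Along each of them, tangent and secant lines have the same limit.

**Theorem 3.8.** *Let $C\subset\mathbb R^n$ be closed and semialgebraic, and let* (P) *hold on $\mathbb R^n$. Then every connected component of $\operatorname{int}C$ is convex.*

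*Proof.* We may assume that $n\ge2$ and $C\ne\mathbb R^n$. The proof has four steps.

*Step 1: generic planes.* Fix a Whitney stratification of $\partial C$. Its strata have dimension at most $n-1$. Put
$$\widehat\Sigma=\{(x,v):v\in\widehat N(x;C),\ \|v\|=1\}.$$
This set is semialgebraic, and its closure is $\Sigma=\{(x,v)\in G_C:\|v\|=1\}$. A Fréchet normal at a boundary point is orthogonal to the stratum through that point. Consequently $\dim\widehat\Sigma\le n-1$. By Whitney's condition (a), limiting normals are orthogonal to the strata too.

We have $\dim(\Sigma\setminus\widehat\Sigma)\le n-2$. So the set $Z$ of points $x$ over which $\Sigma\setminus\widehat\Sigma$ has an infinite fiber has dimension at most $n-3$; it is empty if $n=2$.

Call an affine two-dimensional plane $L$ *generic* if it misses $Z$ and is transversal to all strata. By Sard's theorem, almost every translate of any plane is generic. A generic plane meets the $(n-1)$-dimensional strata in smooth curves, meets the $(n-2)$-dimensional strata in a finite set $V_L$, and misses the other strata. By transversality,
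$$\text{no nonzero }v\in N(x;C)\text{ with }x\in C\cap L\text{ is orthogonal to }L.\tag{3.5}$$

*Step 2: if $L$ is generic, $\bar x\in V_L$ and $\widehat N(\bar x;C)=\{0\}$, then the tangent cone to $L\cap\partial C$ at $\bar x$ contains a line.*

Take $\bar x=0$. The set of unit vectors in $N(0;C)$ is nonempty because $0\in\partial C$, and it is finite because $0\notin Z$. Let $\bar v$ be one of them. By (3.5), its projection onto $L$ is a positive multiple of a unit vector $e$. Let $h$ be either of the two unit vectors in $L$ orthogonal to $e$.

Choose $\eta>0$ so that the closed ball of radius $\eta$ about $\bar v$ contains no other unit normal at $0$, and so that $\langle e,v\rangle>0$ on this ball. Consider the compact sets
$$\Sigma_r=\{(x,v)\in\Sigma:\|x\|\le r,\ \|v-\bar v\|\le\eta\}.$$
Since $\Sigma$ is closed, the maximum of $\|v-\bar v\|$ on $\Sigma_r$ tends to zero with $r$. Fix $r>0$ so small that this maximum is less than $\eta$. For $j\in\mathbb N$, let $(x_j,v_j)$ maximize
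$$\Psi_j(x,v)=\langle h,x\rangle+\frac{\langle h,v\rangle}{j\langle e,v\rangle}-j\operatorname{dist}(x,L)^2$$
on $\Sigma_r$.

Suppose that $\|x_j\|<r$. As $\Psi_j$ is homogeneous of degree zero in $v$, the point $(x_j,v_j)$ is a local maximizer on $G_C$. The gradient $(z,-u)$ of $\Psi_j$ there is thus a Fréchet normal to $G_C$. We have
$$z\in h+L^\perp,\qquad -u=\frac{h}{j\langle e,v_j\rangle}-\frac{\langle h,v_j\rangle\,e}{j\langle e,v_j\rangle^2}.$$
Hence $\langle z,u\rangle=-1/(j\langle e,v_j\rangle)<0$, contrary to (P).

Therefore $\|x_j\|=r$. Moreover, $\Psi_j(x_j,v_j)\ge\Psi_j(0,\bar v)=0$. Letting $j\to\infty$ along a subsequence, we find $(x^r,v^r)\in\Sigma_r$ with
$$x^r\in L\cap\partial C,\qquad\|x^r\|=r,\qquad\langle h,x^r\rangle\ge0.$$

For small $r$, the point $x^r$ lies on one of the half-branches of $L\cap\partial C$ at $0$, and $v^r$ is orthogonal to the tangent of that branch at $x^r$. Since $v^r\to\bar v$ as $r\downarrow0$, every cluster point of $x^r/r$ is a unit vector in $L$ orthogonal to $\bar v$. It equals $h$, because $\langle h,x^r\rangle\ge0$. Both choices of $h$ are allowed, so the claim follows.

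*Step 3: if $a,b,c$ span a generic plane $L$ and $[a,b]\cup[b,c]\subset\operatorname{int}C$, then the triangle $\Delta=\operatorname{conv}\{a,b,c\}$ lies in $C$.*

Suppose otherwise. Then the compact set $K=\Delta\setminus\operatorname{int}C$ contains a point $p$ of the relative interior of $\Delta$. The set
$$O=\{w\in L:\|p-w\|>\max(\|a-w\|,\|c-w\|)\}$$
is open in $L$. It is nonempty, as one sees by moving $w$ far away perpendicularly to $[a,c]$, on the side opposite to $b$.

Given $w\in O$, let $\bar x$ be a point of $K$ farthest from $w$. It lies on none of the three sides of $\Delta$. Let $D$ be the closed disc in $L$ with center $w$ and with $\bar x$ on its boundary. Then
$$L\setminus D\subset\operatorname{int}C\quad\text{near }\bar x.\tag{3.6}$$
In particular, $\bar x\in\partial C$.

Suppose that $\bar x$ lies on an $(n-1)$-dimensional stratum. Near $\bar x$, the set $C$ is then one closed side of a smooth hypersurface. By Corollary 3.5 it is locally convex, so it lies locally in a half-space with $\bar x$ on its boundary. By (3.5), this half-space meets $L$ in a half-plane. That contradicts (3.6). Hence $\bar x\in V_L$.

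The set $V_L$ is finite, and $O$ is not covered by finitely many lines. So some $\bar x\in V_L$ arises from two centers $w_1,w_2$ that are not collinear with $\bar x$. Applying (3.6) to both discs, we get
$$L\setminus\operatorname{int}C\subset\bar x+\Lambda\quad\text{near }\bar x,$$
where $\Lambda$ is a closed convex planar cone of angle less than $\pi$.

A Fréchet normal at $\bar x$ is nonpositive on $(L-\bar x)\setminus\Lambda$. It is therefore orthogonal to $L$, and it vanishes by (3.5). By Step 2, the tangent cone to $L\cap\partial C$ at $\bar x$ contains a line. But this cone lies in $\Lambda$, a contradiction.

*Step 4: conclusion.* Let $a,b,c$ be any noncollinear points with $[a,b]\cup[b,c]\subset\operatorname{int}C$. By Steps 1 and 3, almost every sufficiently small translate of their triangle lies in $C$. Since $C$ is closed, every sufficiently small translate does. Hence $[a,c]\subset\operatorname{int}C$. For collinear points this conclusion is trivial.

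Any two points in a component of $\operatorname{int}C$ are joined by a polygonal path in that component. Removing its intermediate vertices one at a time shows that the segment between them lies in the component. $\square$

**Theorem 3.9.** *For a nonempty closed semialgebraic set $C\subset\mathbb R^n$, the following are equivalent:*

(i) *$C$ is locally convex.*

(ii) *The mapping $\partial^2\delta_C(x,v)$ is positive semidefinite for all $x\in C$ and $v\in N(x;C)$, and every connected component of $C$ is a topological manifold with possibly empty boundary.*

*In this case every component of $C$ is convex.*

*Proof.* Under (i), the components are convex by Tietze's theorem [18], so they are manifolds with boundary. Proposition 3.1 gives the second-order condition.

Assume (ii). There are finitely many components, and each is closed and satisfies (P). We may therefore suppose that $C$ is a connected manifold of dimension $k\ge1$. We first prove that $C$ lies in a $k$-flat, that is, an affine subspace of dimension $k$.

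Stratify $C$. The union of the $k$-dimensional strata is dense in $C$, and near each of their points $C$ is a smooth submanifold. By Corollary 3.5, $C$ is locally convex there. Each such stratum is thus an open subset of a $k$-flat. It follows that
$$C=C_1\cup\dots\cup C_m,$$
where $C_i$ is the closure of a nonempty relatively open semialgebraic subset of a $k$-flat $L_i$, and the flats $L_i$ are distinct.

Suppose that $m\ge2$. Removing $\bigcup_{i\ne j}(C_i\cap C_j)$ disconnects $C$. A connected $k$-manifold cannot be disconnected by a subset of dimension at most $k-2$ [9, Chap. IV]; for a manifold with boundary, apply this to its dense interior. So we may assume that $\dim(C_1\cap C_2)=k-1$. Then $M=L_1\cap L_2$ is a $(k-1)$-flat.

Let $\partial_iC_i$ denote the boundary of $C_i$ in $L_i$. Each of the sets
$$M\cap L_i\quad(\text{if }M\not\subset L_i),\qquad M\cap\overline{\partial_iC_i\setminus M}\quad(\text{if }M\subset L_i)$$
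has dimension at most $k-2$. Choose a point of $C_1\cap C_2$ outside all of them, and make it the origin.

Near $0$, the set $C$ is now a union of closed half-flats bounded by $M$, at least one in $L_1$ and one in $L_2$. Two such half-flats form a copy of $\mathbb R^k$. By invariance of domain, they fill a neighborhood of $0$ in the manifold $C$. Hence there are exactly two, and near $0$
$$C=(M+\mathbb R_+e_1)\cup(M+\mathbb R_+e_2)$$
with linearly independent unit vectors $e_1,e_2\in M^\perp$, where $e_i\in L_i$.

Put $v=e_2-\langle e_2,e_1\rangle e_1$. Then $v\in L_1^\perp$ and $\langle v,e_2\rangle>0$. Every Fréchet normal $v'$ at a nearby point of $M+\mathbb R_+e_2$ satisfies $\langle v',e_2\rangle\le0$. Consequently $G_C$ coincides near $(0,v)$ with
$$(M+\mathbb R_+e_1)\times L_1^\perp .$$
The pair $(z,-u)=(-e_1,-e_1)$ is a Fréchet normal to this set at $(0,v)$, and $\langle z,u\rangle=-1$. This contradicts (P). Thus $m=1$.

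Translate so that $L_1$ is a linear subspace. The normal cones to $C$ in $\mathbb R^n$ are the sums of its normal cones in $L_1$ and $L_1^\perp$. Hence (P) also holds for $C$ as a subset of $L_1$. The manifold interior of $C$ is connected, dense in $C$, and open in $L_1$. So $C$ is the closure of one component of its interior in $L_1$. By Theorem 3.8, $C$ is convex. $\square$

## 4. Reach of Sets

The *reach* of a closed set $C\subset\mathbb R^n$, introduced by Federer [8], is the supremum of the numbers $r\ge0$ such that every point at distance less than $r$ from $C$ has a unique nearest point in $C$. It is infinite exactly when $C$ is convex. For $k>0$, one has $\operatorname{reach}C\ge1/k$ if and only if
$$\langle v,y-x\rangle\le\tfrac k2\|v\|\|y-x\|^2\quad\text{for all }x,y\in C,\ v\in N(x;C);\tag{4.1}$$
see [8, Theorem 4.18] and [17, Theorem 4.1].

For smooth knots [13] and compact $C^2$ submanifolds [1, Theorem 3.4], the reach is determined by curvature and bottlenecks. Lieutier and Wintraecken [12] extended this to compact sets, replacing curvature by the reach of small pieces of the set. The next theorem uses $\partial^2\delta_C$ as the curvature term and does not assume that the reach is positive.

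Let $\gamma(C)$ be the infimum of all $k\ge0$ such that
$$\langle z,u\rangle\ge-k\|v\|\|u\|^2\quad\text{whenever }0\ne v\in N(x;C),\ z\in\partial^2\delta_C(x,v)(u).\tag{4.2}$$
Let $\ell(C)$ be the infimum of the lengths of the normal chords of $C$. We use the conventions $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

**Theorem 4.1.** *For every nonempty closed set $C\subset\mathbb R^n$,*
$$\operatorname{reach}C=\min\Big\{\frac1{\gamma(C)},\ \frac{\ell(C)}2\Big\}.$$

*Proof.* Let $k>\max\{\gamma(C),2/\ell(C)\}$, and suppose that (4.1) fails for some $y\in C$. The function
$$\Psi(x,v)=\frac{\langle v,y-x\rangle}{\|v\|}-\frac k2\|y-x\|^2$$
is homogeneous of degree zero in $v$, and it is positive only when $\|y-x\|<2/k$. It therefore attains a positive maximum on $\{(x,v)\in G_C:v\ne0\}$, at a pair $(x,v)$ with $\|v\|=1$.

Put $d=y-x$. The gradient $(z,-u)$ of $\Psi$ at this pair is a Fréchet normal to $G_C$, and
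$$z=kd-v,\qquad -u=d-\langle v,d\rangle v,\qquad\langle z,u\rangle=-k\|u\|^2.$$
Since $k>\gamma(C)$, we get $u=0$. Thus $d$ is a positive multiple of $v$, and $x,y$ form a normal chord of length less than $2/k<\ell(C)$. This contradiction proves the inequality "$\ge$".

Conversely, let (4.1) hold for some $k>0$. Taking $v=y-x$ for a normal chord shows that $\ell(C)\ge2/k$. It remains to prove (4.2). By passing to limits, it suffices to consider $(z,-u)\in\widehat N((x,v);G_C)$ with $v\neq0$. This inclusion and (4.2) are both preserved when $v$ and $z$ are multiplied by the same positive number. We may thus assume that $\|v\|=1/(2k)$.

For $t>0$, let $x_t$ be a point of $C$ nearest to $x+v+tz$. Put $a=x_t-x$ and $v_t=v+tz-a$. Then $v_t\in N(x_t;C)$ and $\|v_t\|\le\|v\|+t\|z\|$. Adding the inequalities (4.1) at $(x,v)$ and at $(x_t,v_t)$ gives
$$\langle tz-a,a\rangle\ge-\tfrac12(1+kt\|z\|)\|a\|^2.$$
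Hence $\|a\|=O(t)$ and $\langle z,a\rangle\ge\|a\|^2/(2t)-o(t)$ as $t\downarrow0$.

The Fréchet normal inequality reads $\langle z,a\rangle-\langle u,tz-a\rangle\le o(t)$. Therefore
$$t\langle z,u\rangle\ge\frac{\|a\|^2}{2t}+\langle u,a\rangle-o(t)\ge-\frac t2\|u\|^2-o(t).$$
It follows that $\langle z,u\rangle\ge-\frac12\|u\|^2=-k\|v\|\|u\|^2$. Thus $\gamma(C)\le k$, which completes the proof. $\square$

Both terms in the formula are needed. The sets in Examples 3.6 and 3.7 have $\gamma(C)=0$ and reach zero. The epigraph of $s\mapsto-|s|/2$ has no normal chord, and its reach is zero as well.
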